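\documentclass{amsart}

\begin{document}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\numberwithin{equation}{section}

\title[Trace minimization by rank reduction]{Trace minimization over matrices with prescribed singular values: a short proof by rank reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Starting from a problem of multivariate prediction, Frank, Klotz and Lasarow describe the minimum of ${\rm tr}(A\Delta A^*)$, and all matrices attaining it, when $\Delta$ is a non-negative Hermitian $n\times n$ matrix and $A$ runs through the $n\times n$ matrices with prescribed singular values. We prove both parts of their theorem by one short induction on ranks. It uses only the spectral theorem and the inequality ${\rm tr}(BP)\le{\rm tr}(B)$ for a non-negative Hermitian matrix $B$ and an orthoprojection $P$. Repeated or vanishing eigenvalues and singular values need no separate treatment.
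\end{abstract}

\maketitle

\section{Introduction}
\label{s1}

The prediction theorems of H.~Helson and D.~Lowdenslager \cite{HL} and of N.~Wiener and P.~Masani \cite{WM} are linked by a problem of matrix theory, namely to minimize ${\rm tr}(A\Delta A^*)$ under the condition $\det(A)=1$, where $\Delta$ is a prediction error matrix. Recently M.~Frank, L.~Klotz and A.~Lasarow \cite{FKL} studied the infimum
\begin{equation}\label{f1.1}
  \iota(\Delta;{\mathcal A})=\inf\{{\rm tr}(A\Delta A^*):A\in{\mathcal A}\}
\end{equation}
for many other sets $\mathcal A$. Their treatment of unitarily invariant sets rests on one theorem, and our aim is to give it a simple and self-contained proof.

Let $\mathcal M$, ${\mathcal M}^\geq$ and $\mathcal U$ be the sets of all, of non-negative Hermitian, and of unitary complex $n\times n$ matrices, respectively. We write $\sigma_1(A)\ge\ldots\ge\sigma_n(A)$ for the singular values of $A\in\mathcal M$. If $\Delta\in{\mathcal M}^\geq$ has the eigenvalues $\lambda_1\ge\ldots\ge\lambda_n$, put
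\[
  {\mathcal U}_\Delta=\{U\in{\mathcal U}:U^*\Delta U={\rm diag}(\lambda_n,\ldots,\lambda_1)\}.
\]
As in \cite{FKL}, the set of matrices attaining \eqref{f1.1} is called ${\mathcal A}(\Delta)$, and $m$ replaces $\iota$ if this set is not empty.

\begin{thm}{\rm \cite[Thm.~3.2]{FKL}}\label{t1.1}\newline
Let $s_1\ge\ldots\ge s_n\ge0$, $S={\rm diag}(s_1,\ldots,s_n)$ and ${\mathcal A}_s=\{A\in{\mathcal M}:\sigma_j(A)=s_j,\ j=1,\ldots,n\}$. Then every $\Delta\in{\mathcal M}^\geq$ satisfies
\begin{equation}\label{f1.2}
  m(\Delta;{\mathcal A}_s)=\sum_{j=1}^n\lambda_{n-j+1}s_j^2
\end{equation}
and
\begin{equation}\label{f1.3}
  {\mathcal A}_s(\Delta)=\{VSU^*:V\in{\mathcal U},\ U\in{\mathcal U}_\Delta\}.
\end{equation}
\end{thm}

Formula \eqref{f1.2} is a Hermitian form of J.~von Neumann's trace inequality \cite{N}, cf.~H.~Richter \cite{Ri}. Formula \eqref{f1.3} corresponds to the equality condition of C.~M.~Theobald \cite{T}, cf.~also \cite{L} and, for the version with singular values, \cite{C}. In \cite{FKL} the first formula is quoted from \cite[Thm.~20.A.2]{MOA}. The second is then derived from a lemma on block matrices, whose proof uses the rearrangement inequality and the interlacing theorem.

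Our proof has a single step, which is repeated. Of two non-negative matrices take the one of larger rank, and lower its rank by subtracting a multiple of its range projection $P$. Because the other matrix $B$ has rank at most ${\rm rk}(P)$, the trivial estimate ${\rm tr}(BP)\le{\rm tr}(B)$ is good enough. If this estimate is an equality, the range of $P$ reduces both matrices, and the same induction yields the minimizers.

Section \ref{s2} records the trivial estimate. Section \ref{s3} contains the whole proof of Theorem \ref{t1.1} and the passage to invariant sets. In Section \ref{s4}, which is not needed for the proof, we recover two of the principal examples of \cite{FKL}.

For comparison we list the other routes known to us, together with their ingredients:
\begin{itemize}
\item doubly stochastic matrices: a linear function is optimized over these matrices, usually by Birkhoff's theorem and the rearrangement inequality, cf.~\cite{HW,CR};
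\item majorization: summation by parts is combined with Schur's theorem on diagonals or with Ky Fan's principle \cite{F}, and the case of equality is analysed afterwards, cf.~\cite[Section 4]{LWZL};
\item variation: compactness gives an extremal pair, a perturbation shows that the pair commutes, and simultaneous diagonalization reduces the problem to the rearrangement inequality, cf.~\cite{N,W,B} for arguments of this type;
\item expansion into projections: both factors are written as non-negative combinations of nested projections, and each term of the resulting double sum is estimated by the smaller of two ranks, cf.~R.~D.~Grigorieff's proof of von Neumann's inequality \cite{G}.
\end{itemize}
None of the tools of the first three routes is used below. The fourth is the closest to ours, and we owe to it the idea of comparing the ranks of spectral projections. Our contribution is to remove one projection at a time, always from the factor of larger rank. This avoids the double sum and settles the inequality and its case of equality together. We do not know an earlier source for this induction, although for so classical a result we cannot exclude one.

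\section{Preliminaries}
\label{s2}

Operators act on finite-dimensional Hilbert spaces, and eigenvalues are counted with multiplicity. The symbols ${\mathcal R}(B)$, ${\mathcal N}(B)$ and ${\rm rk}(B)$ stand for the range, the kernel and the rank of $B$.

Let $B$ be a non-negative Hermitian operator, $P$ an orthoprojection and $(e_k)$ an orthonormal basis of ${\mathcal N}(P)$. Then ${\rm tr}(B)-{\rm tr}(BP)=\sum_k\|B^{1/2}e_k\|^2$. Hence
\begin{equation}\label{f2.1}
  {\rm tr}(BP)\le{\rm tr}(B),\quad\mbox{with equality only if $B$ vanishes on ${\mathcal N}(P)$.}
\end{equation}
Apart from the spectral theorem, this is all that Section \ref{s3} requires.

\section{Rank reduction and unitary invariance}
\label{s3}

We prove Theorem \ref{t1.1} in the following classical form, in which the two matrices play symmetric roles.

\begin{lem}\label{l3.1}
Let $B$ and $C$ be non-negative Hermitian operators on an $n$-dimensional Hilbert space, with eigenvalues $\beta_1\ge\ldots\ge\beta_n$ and $\gamma_1\ge\ldots\ge\gamma_n$. Then
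\begin{equation}\label{f3.1}
  {\rm tr}(BC)\le\sum_{j=1}^n\beta_j\gamma_j .
\end{equation}
If equality holds, there is an orthonormal basis $u_1,\ldots,u_n$ with $Bu_j=\beta_ju_j$ and $Cu_j=\gamma_ju_j$ for all $j$.
\end{lem}

\begin{proof}
We use induction on ${\rm rk}(B)+{\rm rk}(C)$, for all $n$ at once. The case $B=C=0$ is trivial. Otherwise we may assume by symmetry that $r={\rm rk}(C)\ge{\rm rk}(B)$. Thus $\gamma_r>0$, and $\beta_j=\gamma_j=0$ for $j>r$.

Let $P$ be the orthoprojection onto ${\mathcal R}(C)$ and set $C'=C-\gamma_rP$. The ordered eigenvalues of $C'$ are $\gamma_1-\gamma_r,\ldots,\gamma_{r-1}-\gamma_r,0,\ldots,0$, so $C'$ is non-negative and ${\rm rk}(C')<r$. The induction hypothesis and \eqref{f2.1} give
\begin{equation}\label{f3.2}
\begin{split}
  {\rm tr}(BC)&={\rm tr}(BC')+\gamma_r\,{\rm tr}(BP)\\
  &\le\sum_{j=1}^r\beta_j(\gamma_j-\gamma_r)+\gamma_r\sum_{j=1}^r\beta_j
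  =\sum_{j=1}^n\beta_j\gamma_j .
\end{split}
\end{equation}

Suppose that equality holds. Then it holds for both summands. By \eqref{f2.1} the operator $B$ vanishes on ${\mathcal N}(C)$, as does $C'$. Hence both can be restricted to ${\mathcal N}(C)^\perp={\mathcal R}(C)$. This merely deletes their last $n-r$ eigenvalues, which are zero, and changes neither their ranks nor ${\rm tr}(BC')$. So the restrictions attain equality in \eqref{f3.1}. By the induction hypothesis, ${\mathcal R}(C)$ has an orthonormal basis $u_1,\ldots,u_r$ with $Bu_j=\beta_ju_j$ and $C'u_j=(\gamma_j-\gamma_r)u_j$, that is, $Cu_j=\gamma_ju_j$. Any orthonormal basis of ${\mathcal N}(C)$ completes it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.1}]
Let $A\in{\mathcal A}_s$. The non-negative matrices $B=A^*A$ and $C=\lambda_1I-\Delta$ have the ordered eigenvalues $\beta_j=s_j^2$ and $\gamma_j=\lambda_1-\lambda_{n-j+1}$. By Lemma \ref{l3.1},
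\begin{equation}\label{f3.3}
  {\rm tr}(A\Delta A^*)=\lambda_1\sum_{j=1}^ns_j^2-{\rm tr}(BC)\ge\sum_{j=1}^n\lambda_{n-j+1}s_j^2 .
\end{equation}
If equality holds, the basis from the lemma forms the columns of a matrix $U\in{\mathcal U}_\Delta$ with $(AU)^*(AU)=S^2$. So the columns of $AU$ are orthogonal and have the lengths $s_1,\ldots,s_n$. Normalizing the non-zero ones and completing them to an orthonormal basis, we get $V\in\mathcal U$ with $AU=VS$, that is, $A=VSU^*$.

Conversely, ${\mathcal U}_\Delta$ is not empty. For $V\in\mathcal U$ and $U\in{\mathcal U}_\Delta$ the matrix $A=VSU^*$ lies in ${\mathcal A}_s$, and ${\rm tr}(A\Delta A^*)={\rm tr}(S\,U^*\Delta U\,S)$ equals the right-hand side of \eqref{f3.3}.
\end{proof}

\begin{rmk}\label{r3.2}
The choice of the larger rank is essential. If ${\rm rk}(B)>r$, the bound ${\rm tr}(BP)\le\beta_1+\ldots+\beta_r$ needed in \eqref{f3.2} is Ky Fan's principle. If ${\rm rk}(B)\le r$, it is just \eqref{f2.1}. For non-negative data, Ky Fan's principle and the rearrangement inequality thus become consequences of the proof. They are the cases of \eqref{f3.1} in which $C$ is an orthoprojection, or in which $B$ and $C$ are diagonal.
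\end{rmk}

Following \cite{FKL}, we call a non-empty set ${\mathcal A}\subseteq\mathcal M$ weakly unitarily invariant if ${\mathcal A}Z={\mathcal A}$ for all $Z\in\mathcal U$, or if $Z^*{\mathcal A}Z={\mathcal A}$ for all $Z\in\mathcal U$. For such sets the theorem turns \eqref{f1.1} into a scalar problem, cf.~\cite[Cor.~3.5]{FKL}.

\begin{cor}\label{c3.3}
Let $\mathcal A$ be weakly unitarily invariant and $\Delta\in{\mathcal M}^\geq$. Then
\begin{equation}\label{f3.4}
  \iota(\Delta;{\mathcal A})=\inf\Bigl\{\sum_{j=1}^n\lambda_{n-j+1}\sigma_j(A)^2:A\in{\mathcal A}\Bigr\}.
\end{equation}
A matrix $A\in\mathcal A$ belongs to ${\mathcal A}(\Delta)$ if and only if it attains the infimum on the right and equals $V\,{\rm diag}(\sigma_1(A),\ldots,\sigma_n(A))\,U^*$ for some $V\in\mathcal U$, $U\in{\mathcal U}_\Delta$.
\end{cor}

\begin{proof}
The inequality ``$\ge$'' follows from \eqref{f1.2}. Let $A=VSW^*$ be a singular value decomposition of $A\in\mathcal A$, choose $U\in{\mathcal U}_\Delta$ and put $Z=WU^*$. One of the matrices $AZ=VSU^*$ and $Z^*AZ=(Z^*V)SU^*$ belongs to $\mathcal A$, and both attain equality in \eqref{f3.3}. This proves \eqref{f3.4}. The last assertion now follows from \eqref{f1.3}.
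\end{proof}

\section{Examples related to multivariate prediction}
\label{s4}

Throughout this section $\Delta\in{\mathcal M}^\geq$ is invertible. We abbreviate $\mu_j=\lambda_{n-j+1}$ and $\sigma_j=\sigma_j(A)$, and we fix weights $t_1\ge\ldots\ge t_n\ge0$ with $t_1>0$. Then the quotients $t_j/\mu_j$ are non-increasing, so the numbers $s_j$ found below are correctly ordered.

The first example is \cite[Prop.~4.2]{FKL}. The use of H\"older's inequality in part (ii) is taken from there.

\begin{pro}\label{p4.1}
With $\Delta$ and $t_j$ as above, let $p>0$ and ${\mathcal A}=\{A\in{\mathcal M}:\sum_jt_j\sigma_j^p=1\}$.
\begin{itemize}
\item[(i)] If $p\ge2$, then $m(\Delta;{\mathcal A})=t_1^{-2/p}\mu_1$.
\item[(ii)] If $p<2$ and $K=\sum_jt_j^{2/(2-p)}\mu_j^{-p/(2-p)}$, then $m(\Delta;{\mathcal A})=K^{(p-2)/p}$, and ${\mathcal A}(\Delta)$ is the set \eqref{f1.3} with $s_j=K^{-1/p}(t_j/\mu_j)^{1/(2-p)}$.
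\end{itemize}
\end{pro}

\begin{proof}
By Corollary \ref{c3.3} it suffices to minimize $\sum_j\mu_j\sigma_j^2$ on $\mathcal A$.

(i) We have $\sum_j\mu_j\sigma_j^2\ge\mu_1(\sum_j\sigma_j^p)^{2/p}\ge\mu_1t_1^{-2/p}$, with equality for the singular values $t_1^{-1/p},0,\ldots,0$.

(ii) H\"older's inequality gives
\[
  1=\sum_{j=1}^n(\mu_j\sigma_j^2)^{p/2}\,t_j\mu_j^{-p/2}\le\Bigl(\sum_{j=1}^n\mu_j\sigma_j^2\Bigr)^{p/2}K^{(2-p)/2}.
\]
Equality holds exactly if $\sigma_j=c\,(t_j/\mu_j)^{1/(2-p)}$ for some $c>0$ and all $j$. For such singular values the constraint reads $c^pK=1$.
\end{proof}

The second example is \cite[Prop.~5.1(ii)]{FKL}. The factor $t^{-1}$ in the description of the minimizers given there should read $t^{-1/2}$.

\begin{pro}\label{p4.2}
With $\Delta$ and $t_j$ as above, assume $t_n>0$. Let $t=\sum_jt_j$ and ${\mathcal A}=\{A\in{\mathcal M}:\prod_j\sigma_j^{t_j}=1\}$. Then $m(\Delta;{\mathcal A})$ equals
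\[
  G=t\prod_{j=1}^n(\mu_j/t_j)^{t_j/t},
\]
and ${\mathcal A}(\Delta)$ is the set \eqref{f1.3} with $s_j=(Gt_j/(t\mu_j))^{1/2}$.
\end{pro}

\begin{proof}
Let $A\in\mathcal A$. With respect to the weights $t_j/t$, the numbers $t\mu_j\sigma_j^2/t_j$ have the arithmetic mean $\sum_j\mu_j\sigma_j^2$ and the geometric mean $G$. Hence $\sum_j\mu_j\sigma_j^2\ge G$, with equality exactly if all these numbers equal $G$, that is, if $\sigma_j=s_j$ for all $j$. Since $\prod_js_j^{t_j}=1$, Corollary \ref{c3.3} completes the proof.
\end{proof}

For $t_1=\ldots=t_n=1$ the constraint is $|\det(A)|=1$. Multiplying $A$ by a scalar of modulus one does not change ${\rm tr}(A\Delta A^*)$. So for invertible $\Delta$ the minimum under the condition $\det(A)=1$ is $n\det(\Delta)^{1/n}$. This is the identity that connects the prediction theorems of \cite{HL} and \cite{WM}, cf.~\cite[Section 1]{FKL}.

\end{document}
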